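# The worst-case bias of likelihood-based Bayesian predictive information criteria in misspecified log-linear models

Claude

*Autonomous unpublished manuscript*

## Summary

The Bayesian predictive information criterion allows for misspecification by using the scores of the individual observations, whereas the deviance information criterion needs only the likelihood function and the prior. The cost of the latter restriction is determined for log-linear models with an integer design matrix on a fixed finite table. The observations are independent with an arbitrary common distribution, and the prior satisfies a two-sided tail condition. A rational index $\kappa\ge1$ of the model is defined by linear programming. When $\kappa>1$ and the prior is fixed, the smallest worst-case bias attainable by any likelihood-based criterion has exact order $n^{(\kappa-1)/(2\kappa-1)}$, the same order as with no correction at all. The bias of leave-one-out crossvalidation tends to zero uniformly. Among hierarchical log-linear models containing all main effects, the smallest worst-case bias is $O(\log^2n)$ for decomposable models and at least of order $n^{1/3}$ for all others. Rates are also found, up to logarithmic factors, for spherical normal priors whose precision grows as a power of $n$.

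*Some key words:* Contingency table; Decomposable model; Deviance information criterion; Minimax bias; Model misspecification.

## 1. Introduction

Bayesian models are often compared by the posterior mean of the loglikelihood, corrected for its optimism. The deviance information criterion, DIC, of Spiegelhalter et al. (2002) has this form. Ando (2007) derived the asymptotic optimism without assuming that the model is correct, and obtained the Bayesian predictive information criterion, BPIC. Like the criterion of Takeuchi (1976), BPIC uses the contributions of the individual observations to the loglikelihood. So do later criteria that allow for misspecification (Watanabe, 2010; Li et al., 2020; Iba & Yano, 2022).

An attraction of DIC is that it needs only the total likelihood. Ando (2007, §7·3) noted that, for a correct model and a weak prior, his correction is about twice that of DIC, and he later proposed the doubled correction for general use (Ando, 2011). Xiao & Rabe-Hesketh (2026) give a recent criterion with the same attraction. It is well known that corrections of this kind can be biased under misspecification. Two questions remain.

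First, could a better function of the likelihood do the work of BPIC? Sufficiency alone does not settle this, because the sampling variance of the sufficient statistic does respond to misspecification. Secondly, if it cannot, how much is lost? Expansions at a fixed true distribution suggest a bounded loss. Terms of order $n^{1/2}$ are known to arise when the best approximating distribution is not unique (Nagayasu & Watanabe, 2020), but a strictly concave loglikelihood excludes that mechanism.

This paper answers both questions for log-linear models. The loss can grow as a power of $n$, and we find the power for every such model with an integer design. Whenever the power is positive, no likelihood-based correction reduces the worst-case bias by more than a constant factor. The lower bound places no smoothness or variance restriction on the correction. We know of no earlier result giving this rate or bounding the bias of the whole class from below.

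## 2. Likelihood-based information criteria

### 2·1. *Preliminaries: Bayesian log-linear models*

Let $y_1,\ldots,y_n$ be independent observations on a set $\mathcal X$ of $K$ cells, with unknown positive cell probabilities $u=(u_x)$. Let $N=(N_x)$ be the vector of counts. The fitted model is
$$q_x(\theta)=\exp\{\theta^{\rm T}t_x-\psi(\theta)\},\qquad \theta\in R^p,\quad t_x\in Z^p .$$
The matrix $A$ with columns $a_x=(1,t_x^{\rm T})^{\rm T}$ is assumed to have rank $p+1$, and $\mathcal M$ denotes its row space. Thus the model consists of the positive probability vectors $q$ with $\log q\in\mathcal M$. Functions of vectors are applied to each coordinate, and $v\cdot v'=\sum_xv_xv'_x$.

We assume that the prior density satisfies
$$\pi(\theta)\ge\exp\{-\tau(1+\|\theta\|^2)\},\qquad \int e^{\nu\|\theta\|}\pi(\theta)\,d\theta\le e^{\tau},\tag{1}$$
where $\nu>0$ is fixed, while $\pi$ and $\tau\ge1$ may depend on $n$. A fixed nonsingular normal prior or a fixed proper conjugate prior satisfies (1) with constant $\tau$.

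### 2·2. *Minimax formulation and main results*

Put $\ell=E_{\theta|y}\{\log q(\theta)\}$. The target of BPIC is $\eta=u\cdot\ell$, and its uncorrected estimator is $\hat\eta=N\cdot\ell/n$. On the scale of the total loglikelihood, the optimism is
$$B_n(u)=nE_u(\hat\eta-\eta)=E_u\{(N-nu)\cdot\ell\}.\tag{2}$$
A criterion has the form $-2n\hat\eta+2P$, where the penalty $P$ estimates (2). For fixed $u$ and a fixed smooth prior, Theorem 1 of Ando (2007) gives $B_n(u)\to{\rm tr}(J^{-1}I)$. Here $I$ and $J$ are the covariance matrices of $t_x$ under $u$ and under its best approximation in the model.

We call a penalty *likelihood-based* if it depends on the data only through the likelihood function, or equivalently through $AN$. It may depend in any way on $n$, the model and the prior. It may also use Monte Carlo randomization, provided that its mean is finite. This class contains the penalties of DIC, Ando (2011) and Xiao & Rabe-Hesketh (2026). Define
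$$R_n=\inf_P\sup_u|E_u(P)-B_n(u)|,\qquad B_n^*=\sup_u|B_n(u)|,$$
where the infimum is over likelihood-based penalties. The quantity $B_n^*$ is the worst-case bias when no correction is made.

A *circuit* is a nonzero integer vector $z$ with $Az=0$, minimal support and coprime entries. There are finitely many circuits. Call a triple $(z,f,w)$ *admissible* if $z$ is a circuit, $f,w\in\mathcal M$, and

(i) $f_x\ne0$ for at least one cell with $z_x>0$;

(ii) $w_x\ge0$ for all $x$, and $w_x\le1$ whenever $z_x<0$.

Define
$$\kappa=\max_{(z,f,w)\ {\rm admissible}}\ \min_{x:f_x\ne0}w_x,\qquad \alpha=\frac{\kappa-1}{2\kappa-1},\tag{3}$$
with $\kappa=1$ if there is no circuit.

For a given circuit and a given support of $f$, the maximization over $w$ is a linear programme with rational data. The choice $w=1$ is feasible. The programme is bounded, since $z\cdot w=0$ and (ii) bound $w_x$ wherever $z_x>0$. Hence the maximum is attained, $\kappa$ is rational, $\kappa\ge1$ and $0\le\alpha<1/2$.

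**Theorem 1.** *Under condition* (1), *there are positive constants $c$, $C$ and $n_0$, depending only on $A$ and $\nu$, such that for $n\ge n_0$*
$$cn^\alpha-C\tau\log^2n\ \le\ R_n\ \le\ B_n^*\ \le\ C(n^\alpha+\tau\log^2n).$$
*In particular, if $\kappa>1$ and $\tau\log^2n=o(n^\alpha)$, then $R_n$ and $B_n^*$ both have exact order $n^\alpha$.*

The obstruction disappears when the individual observations may be used. Consider the leave-one-out estimator
$$\hat\eta_{\rm CV}=\frac1n\sum_{i=1}^nE_{\theta|y_{-i}}\{\log q_{y_i}(\theta)\};$$
see Plummer (2008) for crossvalidation with this loss. That crossvalidation adjusts to a fixed misspecification goes back to Stone (1977). The comparison with Theorem 1 requires the following uniform statement.

**Theorem 2.** *For a fixed prior satisfying* (1),
$$\sup_u\,n|E_u(\hat\eta_{\rm CV}-\eta)|=O(n^{\alpha-1/2}\log^5n)=o(1).$$

The proofs are in Appendices 1 and 2.

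## 3. A three-way table

Consider three binary variables and the model with no three-factor interaction, so that $p=6$. This is additive logistic regression of the third variable on the first two, with an unrestricted covariate distribution. The only circuits are $\pm z$, where $z_x=(-1)^{x_1+x_2+x_3}$.

For $k>1$, let $\hat m$ equal $k^2$ at cells $000$ and $110$, equal $1$ at cells $101$ and $011$, and equal $k$ at the other four cells. Then $\log\hat m\in\mathcal M$. The tables $m=\hat m+sz$, for $0\le s<k$, have the same two-way margins and the same fitted table $\hat m$.

With $W={\rm diag}(\hat m)$ we have
$$a_x^{\rm T}(AWA^{\rm T})^{-1}a_x=\hat m_x^{-1}-\hat m_x^{-2}\Big/\sum_{x'}\hat m_{x'}^{-1}.$$
The sum of these quantities with weights $m_x$ is $1+{\rm tr}(J^{-1}I)$. For the true distribution proportional to $m$, this gives
$${\rm tr}(J^{-1}I)=6+s(1-1/k)^2 .$$
Take $k=99$ and $s=49$. Two cells then have probability 0·4925 and six have probability 0·0025. The limiting optimism is about 54, while the corrections of DIC and its doubled version tend to 3 and 6.

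The example also explains the exponent informally. Let $f=x_3(x_1-x_2)$, $\delta=1/k$ and $s=k/2$. The sum of $f$ over the sample has variance of order $n\delta$, whereas the model predicts order $n\delta^2$. The optimism is of the order of their ratio, $1/\delta$. This remains so as long as the standard deviation $(n\delta)^{1/2}$ does not exceed the fitted count $n\delta^2$. The two balance at $\delta=n^{-1/3}$, in agreement with $\kappa=2$ and $\alpha=1/3$.

## 4. Hierarchical log-linear examples

A hierarchical log-linear model is decomposable if its maximal interactions are the cliques of a chordal graph (Lauritzen, 1996). Within hierarchical models, no exponent lies strictly between $0$ and $1/3$.

**Corollary 1.** *Consider a hierarchical log-linear model containing all main effects, in which every variable has at least two levels. Let the prior be fixed and satisfy* (1).

(a) *If the model is decomposable, then $\kappa=1$ and $R_n\le B_n^*=O(\log^2n)$.*

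(b) *If it is not decomposable, then $\kappa\ge2$, and $R_n\ge cn^{1/3}$ for some $c>0$ and all large $n$.*

(c) *For $k\ge3$ binary variables with only the $k$-factor interaction omitted, $\kappa=2^{k-2}$.*

(d) *For a $2\times J_1\times J_2$ table with only the three-factor interaction omitted, $\kappa=\min(J_1,J_2)$.*

The proof is in Appendix 3. Part (d) is additive logistic regression on two factors. If both factors have $J_1$ levels, the minimax bias has order $n^{(J_1-1)/(2J_1-1)}$. Exponents arbitrarily close to $1/2$ therefore occur with only three variables.

## 5. An example with a strong prior

Ando (2007) allows the log prior to grow with the sample size, up to order $n$. Take $\theta\sim N(0,\lambda^{-1}I_p)$ with a nonrandom precision $\lambda=n^\beta$. Condition (1) holds with $\tau$ of order $\lambda$, so Theorem 1 shows that the rate is unchanged for $0\le\beta<\alpha$. Above that threshold the rate decreases, but it remains a positive power of $n$ for every $\beta<1$.

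**Theorem 3.** *Suppose that $\kappa>1$ and that the prior is $N(0,n^{-\beta}I_p)$, with $\alpha<\beta<1$. Put $r_n=n^{(1-\beta)(1-1/\kappa)}$. There are positive constants $c$ and $C$ such that, for all large $n$,*
$$c\,r_n/\log n\le R_n\le B_n^*\le C\,r_n\log n .$$

The exponent of $r_n$ equals $\alpha$ at $\beta=\alpha$. Thus the power of $n$ allowed for $\tau$ in the last assertion of Theorem 1 cannot be increased. The proof is in Appendix 4.

## 6. Some observations about the bounds

*Remark* 1. *The plug-in target.* The criterion DIC is often motivated by the target $u\cdot\log q(\bar\theta)$, where $\bar\theta$ is the posterior mean. This differs from $\eta$ by $E_{\theta|y}\{\psi(\theta)\}-\psi(\bar\theta)$, which is a function of $AN$. The minimax bias $R_n$ is therefore exactly the same for the two targets.

*Remark* 2. *Uniformity.* The unfavourable tables depend on $n$ and have some probabilities tending to zero. Our results do not conflict with the expansion of Ando (2007), which holds at a fixed distribution. They show that its simplification to a likelihood-based penalty cannot be repaired uniformly when $\kappa>1$. We make no claim about the uniform bias of BPIC itself.

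*Remark* 3. *Restrictions.* Some arithmetic condition on the design is needed, because with rationally independent columns $a_x$ the statistic $AN$ determines every count. The model is fixed, and we have not tracked the dependence of the constants on its size. When $\kappa=1$, Theorem 1 gives only an upper bound.

## Appendix 1

### *Proof of Theorem* 1

Write $|v|=\sum_x|v_x|$, let $e_x$ be a coordinate vector and $\mathbf 1$ the vector of ones, and put
$$\Delta=N-nu,\qquad \varepsilon=\tau\log^2n .$$
Throughout, $n$ is large, and the positive constants $c$ and $C$ may change from line to line.

For a positive vector $m$, the fitted table $\hat m$ is the unique positive vector with $\log\hat m\in\mathcal M$ and $A\hat m=Am$ (Birch, 1963; Lauritzen, 1996). For $v\ge0$ let
$$F(v)=\sup_\theta\,v\cdot\log q(\theta).$$
This function is finite, convex and positively homogeneous. It is lower semicontinuous, and hence continuous on segments. For $m>0$ its gradient is $\nabla F(m)=\log(\hat m/|m|)$.

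We use two known facts.

First, the matrices $WA^{\rm T}(AWA^{\rm T})^{-1}$ are bounded uniformly over positive diagonal $W$ (Stewart, 1989; Ben-Tal & Teboulle, 1990).

Secondly, every $v$ with $Av=0$ is a sum of at most $K$ positive multiples of circuits, each agreeing in sign with $v$ wherever the circuit is nonzero (Rockafellar, 1969).

Part (b) of the first lemma explains the role of $\kappa$. Stability bounds related to parts (a) and (c) were given by Straszak & Vishnoi (2019).

**Lemma A1.** *Let $m$ and $m'$ be positive vectors and let $x$ be a cell.*

(a) *We have $|\hat m-\hat m'|\le C|A(m-m')|$.*

(b) *Let $\mathcal Y=\{x':\hat m_{x'}\ge c\,m_x^\kappa|m|^{1-\kappa}\}$, for a suitable $c$. Then $|f_x|\le C\max_{x'\in\mathcal Y}|f_{x'}|$ for every $f\in\mathcal M$.*

(c) *We have $|\partial F(m)/\partial m_x|\le C\log(2|m|/m_x)$.*

*Proof.* Differentiating the equations that define $\hat m$ gives
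$$d\log\hat m=A^{\rm T}(AWA^{\rm T})^{-1}A\,dm,\qquad W={\rm diag}(\hat m).\tag{A1}$$
Multiply by $W$, use the first fact and integrate along the segment from $m$ to $m'$. This proves (a).

For (b), homogeneity allows us to take $|m|=1$. We first show that an $f\in\mathcal M$ with $f_x\neq0$ cannot vanish on $\mathcal Y$. If $\hat m_x\ge m_x/2$, then $x\in\mathcal Y$ and there is nothing to prove.

Otherwise, decompose $m-\hat m$ into circuits. One term $sz$ has $sz_x\ge m_x/(2K)$, and satisfies $s|z_{x'}|\le\hat m_{x'}$ wherever $z_{x'}<0$. Let $\bar z$ be the largest absolute entry of any circuit, and put $\delta=m_x/(2K\bar z)<1$. Then $\hat m_{x'}\ge\delta$ wherever $z_{x'}<0$. Hence $(z,f,\log\hat m/\log\delta)$ is admissible. By (3), some cell with $f_{x'}\ne0$ has $\hat m_{x'}\ge\delta^\kappa$, and this cell lies in $\mathcal Y$.

It follows that $f_x$ is a linear function of the restriction of $f$ to $\mathcal Y$. There are finitely many pairs $(x,\mathcal Y)$, which gives (b). Part (c) is (b) applied to $f=\log(\hat m/|m|)$. □

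Let $v$ and $v'$ be nonnegative with totals at most $2n$. Integrating (c) along the path through $v$, $v+\mathbf 1$, $v'+\mathbf 1$ and $v'$ gives
$$|F(v)-F(v')|\le C(1+|v-v'|)\log n.\tag{A2}$$

**Lemma A2.** *Let $\xi(\theta)=F(N)-N\cdot\log q(\theta)\ge0$. For every sample, $E_{\theta|y}\{\exp(\xi+\nu\|\theta\|)\}\le e^{C\varepsilon}$. Moreover,*
$$N\cdot\ell\ge F(N)-C\varepsilon,\qquad|\ell|\le C\varepsilon,\qquad v\cdot\ell\le F(v)\quad(v\ge0).\tag{A3}$$

*Proof.* Let $\theta^*$ maximize $(N+\mathbf 1)\cdot\log q(\theta)$. Lemma A1(c) gives $|\log q(\theta^*)|\le C\log n$, and hence $\|\theta^*\|\le C\log n$. By (A2),
$$N\cdot\log q(\theta^*)\ge F(N+\mathbf 1)\ge F(N)-C\log n .$$
The map $\theta\mapsto\log q(\theta)$ is Lipschitz. Integrating over the ball of radius $1/n$ about $\theta^*$ and using the first part of (1), we find that the marginal likelihood is at least $\exp\{F(N)-C\varepsilon\}$. The exponential bound now follows from the second part of (1).

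Jensen's inequality and the bound $|\log q(\theta)|\le C(1+\|\theta\|)$ give the first two parts of (A3). The third follows from the definition of $F$. □

**Lemma A3.** *For every $u$, $|B_n(u)|\le C(n^\alpha+\varepsilon)$. If $|u-q|\le r$ for some $q$ in the model, and $nr\ge1$, then*
$$B_n(u)\le C\{(nr)^{1/2}\log n+\varepsilon\}.$$

*Proof.* By (A3),
$$B_n(u)\ge E\{F(N)\}-F(nu)-C\varepsilon,\tag{A4}$$
which is at least $-C\varepsilon$ by convexity.

For the upper bounds, put $m=nu+\mathbf 1$ and $\ell_0=\nabla F(m)$, and define
$$\Gamma(d)=F(m+d)-(m+d)\cdot\ell_0,\qquad \sigma_x=m_x^\kappa n^{1-\kappa}.$$
We claim that, for a small constant $c_0\le1/2$,
$$\Gamma(se_x)\le C|s|\log(1+|s|/\sigma_x)\qquad(|s|\le c_0m_x),\tag{A5}$$
and that $\sigma_x$ may be replaced by $m_x$ if $\hat m_x\ge m_x/2$.

Let $m'$ range over the segment from $m$ to $m+se_x$. Then $\Gamma(se_x)$ is at most $|s|$ times the oscillation of $\log\hat m'_x-\log|m'|$. The term $\log|m'|$ oscillates by at most $\log(1+C|s|/n)$. This is within both claimed bounds, because $\sigma_x$ and $m_x$ are at most $Cn$.

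To treat $\log\hat m'_x$, divide the segment into at most $2^K$ classes according to the set $\mathcal Y$ in Lemma A1(b). Take $m'$ and $m''$ in the same class. On $\mathcal Y$ their fitted values are at least $c\sigma_x$, and by Lemma A1(a) they differ by at most $C|s|$. Applying Lemma A1(b) to $f=\log\hat m'-\log\hat m''$ gives
$$|\log\hat m'_x-\log\hat m''_x|\le C\log(1+|s|/\sigma_x).$$
The range of the continuous function $\log\hat m'_x$ is an interval, and it is covered by at most $2^K$ sets of this diameter. This proves (A5). If $\hat m_x\ge m_x/2$, Lemma A1(a) gives $|\hat m_x'-\hat m_x|\le C|s|\le m_x/4$ for small $c_0$, which proves the second form.

Write $\Delta=\Delta'+\Delta''$, where $\Delta'_x=\Delta_x$ if $2K|\Delta_x|\le c_0m_x$ and $\Delta'_x=0$ otherwise. Since $E(\Delta_x^2)\le m_x$, we have $E|\Delta''|\le C$. From (A3) and the inequalities $F(N)\ge N\cdot\ell_0$ and $\ell_0\le0$,
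$$(m+\Delta)\cdot(\ell-\ell_0)\ge-C\varepsilon,\qquad(m+2\Delta')\cdot(\ell-\ell_0)\le\Gamma(2\Delta').$$
Subtraction gives
$$(\Delta-2\Delta'')\cdot(\ell-\ell_0)\le\Gamma(2\Delta')+C\varepsilon .$$
Now $|\ell-\ell_0|\le C\varepsilon$ and $\Gamma$ is convex. Therefore
$$B_n(u)\le K^{-1}\sum_xE\{\Gamma(2K\Delta'_xe_x)\}+C\varepsilon.\tag{A6}$$

Put $\gamma=1/(2\kappa-1)\in(0,1]$, so that $(1+\gamma)/2=\kappa\gamma$. By (A5) and the inequality $\log(1+t)\le t^\gamma/\gamma$, each expectation in (A6) is at most
$$C\,m_x^{(1+\gamma)/2}\sigma_x^{-\gamma}=Cn^{(\kappa-1)\gamma}=Cn^\alpha .$$

Finally, suppose that $|u-q|\le r$. The vector $nq$ is its own fitted table, so Lemma A1(a) gives $|m-\hat m|\le Cnr$. A cell with $\hat m_x\ge m_x/2$ contributes at most $CE(\Delta_x^2)/m_x\le C$ to (A6). Any other cell has $m_x\le Cnr$, and by (A5) it contributes at most $C(nr)^{1/2}\log n$. □

**Lemma A4.** *Suppose that $\kappa>1$. There are a circuit $z$ and an $f\in\mathcal M$ with $\max_x|f_x|=1$ for which the following holds. For all small $\delta>0$ and $\rho=\delta^\kappa$, there are probability vectors $u^0$ and $u^1$, with entries at least $2\rho$, such that*

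(a) *$u^1-u^0=sz$ for some $0<s\le\delta$;*

(b) *$|u^0-q|\le C\rho$ for some $q$ in the model;*

(c) *every probability vector $u$ with $|u-u^1|\le\rho$ satisfies $\hat u\cdot f^2\le C\rho$ and ${\rm var}_u(f)\ge c\delta$.*

*Proof.* Let $(z,f,w)$ attain (3), and rescale $f$. We have $\min_xw_x=0$. Otherwise, for small $t>0$, the vector $(w-t\mathbf 1)/(1-t)$ would be admissible and would give the larger value $(\kappa-t)/(1-t)$.

Put $q_x=\delta^{w_x}/\sum_{x'}\delta^{w_{x'}}$, where the denominator lies between $1$ and $K$. Then $q$ is in the model, $q_x\ge\delta/K$ wherever $z_x<0$, and $q_x\le\rho$ wherever $f_x\ne0$. The probability vector $v=q+\delta z/(2K\bar z)$ is positive, with $\hat v=q$. By condition (i), $v\cdot f^2\ge c\delta$. Set
$$u^0=(1-2K\rho)q+2\rho\mathbf 1,\qquad u^1=(1-2K\rho)v+2\rho\mathbf 1 .$$
Parts (a) and (b) are immediate.

In (c) we have $|u-v|\le C\rho$, so $|\hat u-q|\le C\rho$ by Lemma A1(a). Hence $\hat u\cdot f^2\le C\rho$ and $|u\cdot f|=|\hat u\cdot f|\le C\rho$, while $u\cdot f^2\ge c\delta-C\rho$. The variance bound follows because $\rho/\delta\to0$. □

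The next lemma shows that the mean of a likelihood-based penalty can change only slowly along a circuit. It starts from the toric differential equations of Gelfand et al. (1989).

Fix a smooth probability density $\omega$ on the hyperplane $\sum_xv_x=0$, supported in $|v|\le1$. For a function $h$ on the probability simplex, define the local average
$$\bar h(u)=\int h(u+\rho v)\,\omega(v)\,dv .$$

**Lemma A5.** *Let $h(u)=E_u(P)$ for a likelihood-based penalty, let $z$ be a circuit and let $n\rho\ge1$. If the probability vectors $u^0$ and $u^1=u^0+sz$ have entries at least $2\rho$, then*
$$|\bar h(u^1)-\bar h(u^0)|\le\frac{C|s|}{n\rho^2}\sup_u|h(u)|.$$

*Proof.* After averaging over any randomization, $P=g(AN)$ for some function $g$. For $v>0$ define
$$H(v)=\sum_{y\in\mathcal X^n}g\Big(\sum_ia_{y_i}\Big)\prod_iv_{y_i}=|v|^nh(v),$$
where $h$ is extended to be homogeneous of degree zero.

Since $\sum_xz_x=0$, we can write $z=\sum_{j=1}^M(e_{x_j}-e_{x_j'})$. Direct differentiation shows that $\partial_{x_1}\cdots\partial_{x_M}H$ depends on $x_1,\ldots,x_M$ only through $\sum_ja_{x_j}$. As $Az=0$,
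$$\partial_{x_1}\cdots\partial_{x_M}H=\partial_{x'_1}\cdots\partial_{x'_M}H .$$

Put $D_x=|v|\partial_x$. This operator preserves homogeneity of degree zero. On such functions it acts, at a point $u$ of the simplex, as differentiation in the direction $e_x-u$. Also
$$\partial_x(|v|^kh)=k|v|^{k-1}(1+D_x/k)h .$$
It follows that
$$\Big(1+\frac{D_{x_M}}{n-M+1}\Big)\cdots\Big(1+\frac{D_{x_1}}n\Big)h=\Big(1+\frac{D_{x'_M}}{n-M+1}\Big)\cdots\Big(1+\frac{D_{x'_1}}n\Big)h .$$

Expand both sides and multiply by $n$. The derivative of $h$ in the direction $z$, which is $\sum_j(D_{x_j}-D_{x'_j})h$, becomes a sum of a bounded number of terms. Each is a product of $l$ of the operators applied to $h$. Its coefficient is $O(n^{-1})$ if $l=1$ and $O(n^{1-l})$ if $2\le l\le M$.

Take local averages and integrate by parts. The vector fields $e_x-u$ have affine coefficients, so a product of $l$ operators contributes at most $C\rho^{-l}\sup|h|$. Since $n^{-1}\le\rho\le1$, the derivative of $\bar h$ in the direction $z$ is at most $C(n\rho^2)^{-1}\sup|h|$ in absolute value. Integration from $u^0$ to $u^1$ completes the proof. □

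*Proof of Theorem* 1. The choice $P=0$ and Lemma A3 give the upper bounds. The lower bound is trivial if $\kappa=1$, so suppose that $\kappa>1$.

Apply Lemma A4 with $\delta=Ln^{-1/(2\kappa-1)}$, where the constant $L\ge1$ will be chosen below. Then
$$n\rho=L^\kappa n^\alpha,\qquad\delta/\rho=L^{1-\kappa}n^\alpha,\qquad\delta/(n\rho^2)=L^{1-2\kappa}.$$
Until $L$ is chosen, the constants $c$ and $C$ do not depend on it.

Let $|u-u^1|\le\rho$. For $|b|\le1$, the normalization of $\hat ue^{bf}$ belongs to the model. Using $e^t\le1+t+t^2$ for $|t|\le1$, together with $\hat u\cdot f=u\cdot f$, we obtain
$$F(N)\ge N\cdot\log\hat u+b\,f\cdot\Delta-Cb^2n\rho.\tag{A7}$$
The variable $f\cdot\Delta$ has variance $V\ge cn\delta\ge1$ and fourth moment at most $3V^2+4V$. Hölder's inequality therefore gives
$$E|f\cdot\Delta|\ge c(n\delta)^{1/2}.\tag{A8}$$
In (A7), let $b$ have the sign of $f\cdot\Delta$ and the absolute value $c'(n\delta)^{1/2}/(n\rho)\le1$, where $c'$ is a small constant. Since $E(N\cdot\log\hat u)=F(nu)$, (A4) gives
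$$B_n(u)\ge c\delta/\rho-C\varepsilon .$$
If instead $|u-u^0|\le\rho$, Lemma A3 gives $B_n(u)\le C\{(n\rho)^{1/2}\log n+\varepsilon\}$.

Now let $h$ be the mean of any likelihood-based penalty, and put $\mathcal E=\sup_u|h(u)-B_n(u)|$. Then $\sup|h|\le\mathcal E+C(n^\alpha+\varepsilon)$. Comparing local averages at $u^0$ and $u^1$ by Lemma A5, we obtain
$$cL^{1-\kappa}n^\alpha-C(L^\kappa n^\alpha)^{1/2}\log n-C\varepsilon\le2\mathcal E+CL^{1-2\kappa}(\mathcal E+n^\alpha+\varepsilon).$$
Fix $L$ so large that $CL^{1-2\kappa}\le cL^{1-\kappa}/2$. For large $n$ the inequality gives $\mathcal E\ge cn^\alpha-C\varepsilon$, with new constants that do not depend on the penalty. □

## Appendix 2

### *Proof of Theorem* 2

For $k=n-1$ and $k=n$, let $\Pi_k$ be the posterior based on the first $k$ observations, and let $\theta_k$ be a draw from it. Put
$$\phi(\theta)=F(u)-u\cdot\log q(\theta)\ge0,\qquad d_n=(n^\alpha+\log^2n)/n .$$
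By exchangeability, $E(\hat\eta_{\rm CV}-\eta)=E\{\phi(\theta_n)\}-E\{\phi(\theta_{n-1})\}$.

At sample size $k$, (A3) and Jensen's inequality give $E(N\cdot\ell)\ge kF(u)-C\log^2n$. Also $\eta\le F(u)$. Together with Lemma A3, these imply
$$E\{\phi(\theta_k)\}\le Cd_n,\qquad E(\hat\eta)\le F(u)+Cd_n.\tag{A9}$$

We first bound the total variation distance between the distributions of $\theta_n$ and $\theta_{n-1}$. Let $\bar q$ and $\bar\phi$ be the means of $q$ and $\phi$ under $\Pi_{n-1}$, and put $Y=u\cdot\log\bar q-F(u)$. Given the first $n-1$ observations, the density of $\theta_n$ with respect to $\Pi_{n-1}$ is
$$\sum_xu_xq_x(\theta)/\bar q_x\ \ge\ 1+u\cdot\log\{q(\theta)/\bar q\}\ =\ 1-\phi(\theta)-Y .$$
The distance is therefore at most $E\{\bar\phi+\max(Y,0)\}$. Jensen's inequality gives $Y\ge-\bar\phi$, so this is at most $2E(\bar\phi)+E(Y)$.

The Kullback–Leibler divergence of $\Pi_n$ from $\Pi_{n-1}$ equals $\ell_{y_n}-\log\bar q_{y_n}$ and is nonnegative. Hence $E(Y)\le E(\hat\eta)-F(u)$. By (A9), the distance is at most $Cd_n$.

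Next we bound $\phi$. At sample size $k$,
$$k\phi(\theta)=F(ku)-F(N)+\xi(\theta)+(N-ku)\cdot\log q(\theta).$$
By Lemma A2 and the inequalities of Markov and Hoeffding,
$$\xi(\theta_k)+\|\theta_k\|\le C\log^2n,\qquad |N-ku|\le Cn^{1/2}\log n,$$
outside an event of probability at most $C\exp(-\log^2n)$. Outside that event, (A2) gives $\phi(\theta_k)\le Cn^{-1/2}\log^3n$.

Lemma A2 also gives $E\{\phi(\theta_k)^2\}\le C\log^4n$. By the Cauchy–Schwarz inequality, the exceptional event contributes less than any fixed negative power of $n$. Truncating $\phi$ at $Cn^{-1/2}\log^3n$ now yields
$$n\big|E\{\phi(\theta_n)\}-E\{\phi(\theta_{n-1})\}\big|\le Cn^{1/2}d_n\log^3n\le Cn^{\alpha-1/2}\log^5n,$$
uniformly in $u$. □

## Appendix 3

### *Proof of Corollary* 1

A facial set is the zero set of a nonnegative $g\in\mathcal M$; see Geiger et al. (2006) and Fienberg & Rinaldo (2012) for the use of such sets in log-linear models. Restricting $\mathcal M$ to a facial set cannot increase $\kappa$. To see this, take an admissible triple for the restriction. Extend $z$ by zeros, extend $f$ and $w$ to elements of $\mathcal M$, and add a large multiple of $g$ to $w$. The resulting triple is admissible and has the same value.

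Now let a circuit $z$ have $M\ge2$ entries equal to $1$, $M$ entries equal to $-1$, and no other nonzero entries. Consider an admissible triple $(z,f,w)$. Since $f\cdot z=0$, the support of $f$ contains a negative cell of $z$ or at least two positive cells. The sum of $w$ over the positive cells is at most $M$. In both cases the value of the triple is at most $M/2$.

If the support of $z$ is facial, this value is attained. The restricted space is then the orthogonal complement of $z$. Choose two positive cells $x$ and $x'$, and take $f=e_x-e_{x'}$. Take $w=M/2$ at these two cells, $w=0$ at the other positive cells and $w=1$ at the negative cells.

In (c), the only circuits are the two signs of the parity vector. They have full support and $M=2^{k-1}$, so $\kappa=2^{k-2}$.

In (d), the circuits correspond to cycles in the complete bipartite graph on the levels of the two factors. A cycle of length $2l$ gives one positive and one negative cell above each edge, so $M=2l$. Its support is facial, because $\mathcal M$ contains every function of the two factors. The largest possible $l$ is $\min(J_1,J_2)$, which proves (d).

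For (b), a nondecomposable model has at least one of two features. It may omit an interaction of $k\ge3$ variables while containing all its proper subsets. Otherwise, its interaction graph has a chordless cycle $X_1,\ldots,X_k$ with $k\ge4$. Restrict these $k$ variables to two levels each and fix all the other variables. This is a facial restriction, since the main effects are present.

In the first case the result is the model in (c). In the second, impose also $X_3=\cdots=X_k$. This restriction is facial, since the indicator that two adjacent variables differ lies in the model space. It yields the model in (c) with three variables. In both cases $\kappa\ge2$.

For (a), $\hat m_x$ is a product of clique margins of $m$ divided by a product of separator margins (Lauritzen, 1996, §4·4). Hence $\partial\log\hat m_x/\partial m_x\le C/m_x$. By (A1) and the Cauchy–Schwarz inequality, the same derivative is at least $f_x^2/(\hat m\cdot f^2)$ for every nonzero $f\in\mathcal M$. Thus $m\cdot f^2\le C\,\hat m\cdot f^2$ for all $m>0$. If $\kappa>1$, this contradicts Lemma A4(c) as $\delta\to0$.

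The statements about $R_n$ and $B_n^*$ follow from Theorem 1. □

## Appendix 4

### *Proof of Theorem* 3

Let $T$ have columns $t_x$, put $\lambda=n^\beta$, and define
$$\Psi(s)=\max_\theta\{\theta^{\rm T}s-n\psi(\theta)-\lambda\|\theta\|^2/2\}.$$
If $\theta(s)$ is the maximizer, the Hessian of $\Psi$ is $[n\psi''\{\theta(s)\}+\lambda I_p]^{-1}$.

For a log-concave density on $R^p$, the mean of the log density is at least its maximum minus $p$ (Bobkov & Madiman, 2011). Consider the posterior mean of the expression in braces as a function of $s$. It is affine with gradient $\bar\theta$, it lies below $\Psi$, and it is within $p$ of $\Psi$ at $s=TN$. Put $s_0=nTu$. Since $B_n(u)=E(\bar\theta^{\rm T}T\Delta)$, evaluation at $s_0$, $s_0+T\Delta$ and $s_0+2T\Delta$, followed by Jensen's inequality, gives
$$E\{\Psi(s_0+T\Delta)\}-\Psi(s_0)-p\le B_n(u)\le E\{\Psi(s_0+2T\Delta)\}-\Psi(s_0)+p.\tag{A10}$$
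In particular, $B_n(u)\ge-p$.

*Upper bound.* Let $*$ be a cell with the largest probability, so that $T\Delta=\sum_x\Delta_x(t_x-t_*)$. Convexity and Taylor's formula give
$$B_n(u)\le p+C\sum_xE(\Delta_x^2\sup Q_x),\qquad Q_x=(t_x-t_*)^{\rm T}\Psi''(Tv)(t_x-t_*),\tag{A11}$$
where the supremum is over $v=nu+t(e_x-e_*)$ with $|t|\le2K|\Delta_x|$.

We always have $Q_x\le C/\lambda$. By Bernstein's inequality, the event $2K|\Delta_x|>c_0(nu_x+\lambda)$ has probability at most $2e^{-c\lambda}$, for any fixed small $c_0$. Its contribution to (A11) is negligible, and we work on its complement. There $m=v+\lambda\mathbf 1$ satisfies $m\ge(nu+\lambda\mathbf 1)/2$.

Let $\theta^*$ maximize $m\cdot\log q(\theta)$, and write $\tilde\theta=\theta(Tv)$ and $\tilde m=nq(\tilde\theta)$. Lemma A1(c) gives $\|\theta^*\|\le C\log n$. Adding the inequalities that express the optimality of $\theta^*$ and of $\tilde\theta$ gives
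$$\|\tilde\theta\|^2\le\|\theta^*\|^2+C(1+\|\tilde\theta\|),$$
so $\|\tilde\theta\|\le C\log n$. The stationarity equation is $T\tilde m=Tv-\lambda\tilde\theta$. Hence Lemma A1(a) yields
$$|\tilde m-\hat m|\le C\lambda\log n.\tag{A12}$$

For $\vartheta\in R^p$, let $g\in\mathcal M$ have entries $g_{x'}=\vartheta^{\rm T}\{t_{x'}-\psi'(\tilde\theta)\}$. Since $|g|\le C\|\vartheta\|$, (A12) gives
$$Q_x=\sup_{\vartheta\ne0}\frac{(g_x-g_*)^2}{\tilde m\cdot g^2+\lambda\|\vartheta\|^2}\le C\log n\,\sup_{\vartheta\ne0}\frac{(g_x-g_*)^2}{(\hat m+\lambda\mathbf 1)\cdot g^2}.\tag{A13}$$
Lemma A1(b), applied at $x$ and at $*$, bounds this by $C\log n/(nu_x^\kappa+\lambda)$. Finally,
$$nu_x/(nu_x^\kappa+\lambda)\le(n/\lambda)^{1-1/\kappa}=r_n,$$
so (A11) gives $B_n^*\le Cr_n\log n$.

*Lower bound.* Apply Lemma A4 with $\rho=\lambda\log n/n$ and $\delta=\rho^{1/\kappa}$. Then $\delta/\rho\ge r_n/\log n$. Because $\beta>\alpha$, we also have $\delta/(n\rho^2)\le n^{-c}$ for some $c>0$.

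Suppose that $|u-u^0|\le\rho$, and let $C'$ be a large constant. A cell with $u_x\le C'\rho$ contributes at most $Cnu_x/\lambda\le C\log n$ to (A11). For any other cell, Lemma A1(a) gives
$$|\hat m-nu|\le Cn\rho+Cc_0(nu_x+\lambda)\le nu_x/2,$$
when $c_0$ is small and $C'$ is large. Both $\hat m_x$ and $\hat m_*$ are then at least $nu_x/2$, and (A13) gives $Q_x\le C\log n/(nu_x)$. Hence $B_n(u)\le C\log n$.

Suppose instead that $|u-u^1|\le\rho$, and take $v=nu$ above. Lemmas A1(a) and A4(c), together with (A12), give $\tilde m\cdot f^2\le Cn\rho$. Write $f_x$ as a constant plus $\vartheta^{\rm T}t_x$. For $|b|\le1$ we have $q(\tilde\theta+b\vartheta)\le e^2q(\tilde\theta)$. Evaluating the objective at $\tilde\theta+b\vartheta$ and using stationarity therefore gives
$$\Psi(s_0+T\Delta)\ge\Psi(s_0)+\tilde\theta^{\rm T}T\Delta+b\,f\cdot\Delta-Cb^2n\rho .$$
The bound (A8) holds here too. Choosing $b$ as in Appendix 1 and using (A10), we obtain $B_n(u)\ge c\delta/\rho-p$.

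For a likelihood-based penalty with worst-case bias $\mathcal E$, Lemma A5 now gives
$$c\delta/\rho-C\log n\le2\mathcal E+Cn^{-c}(\mathcal E+r_n\log n).$$
Thus $\mathcal E\ge c\,r_n/\log n$ for large $n$. □
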